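# A quantum chain rule: every bipartite state is a model with inference and generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent-variable model of quantum data is a joint state of a visible and a latent system. Using it for inference or generation requires factorising it into a marginal and a channel, relative to a state-over-time (SOT) map. Lorenz, Brunner and Benedetti proved that the Leifer–Spekkens (LS) map supports inference and generation exactly for states with positive partial transpose (PPT), and asked what other SOT maps can achieve.

We remove the PPT restriction. We construct an SOT map for which every finite-dimensional bipartite state is a model with inference and generation. The map is positive for all channels, jointly continuous and basis independent. The two channels are unique on the supports of the marginals, and are Petz recovery maps of each other. The map is not affine in the channel, and we prove that this is unavoidable: an affine SOT map whose models include all separable states equals LS up to a local symmetry, and its models are exactly the PPT states.

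## 1 Introduction

The chain rule $P(Y|X)P(X)=P(X,Y)=P(X|Y)P(Y)$ gives every classical latent-variable model an encoder and a decoder. It also combines any encoder with any data distribution into a joint distribution, as training requires.

Lorenz, Brunner and Benedetti [LBB26] formulated quantum versions of these requirements in terms of SOT maps. They showed that non-trivial models require non-linearity in the input state. Their main theorem says that a model class has inference and generation for the LS map [LS13] if and only if all its states are PPT. This excludes every state with distillable entanglement. They left open which other SOT maps support interesting models, and what might single out LS.

Several lines of work bear on these questions. The Jordan-product SOT map has been characterised axiomatically [LN24, LF24], following the no-go theorem of [HHP+17]. The states it factorises are determined in [SP25], and the channels for which it can be positive in [TBP26]; see also [JV14, FL25] for the role of the partial transpose. Being linear in the state, it has only trivial models. Positive joint states for arbitrary channels go back to Ohya [Ohy83], whose compound states are always separable. The correspondences of [AKMS05, Lei06] reach entangled states but involve a transposition. In a fixed basis this transposes the input marginal, and in an eigenbasis of the input it depends on the eigenvectors chosen. Recently the Petz map has been derived from axioms on sequential and parallel composition [SLB26, OU26]. To our knowledge, no SOT map has been shown to have a non-PPT model with inference and generation.

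We prove two results within the definitions of [LBB26].

* There is a continuous, covariant SOT map for which **every** model class has inference and generation, with essentially unique channels (Thm. 9).
* If an SOT map is affine in the channel and has all separable states as models, then its models are **exactly** the PPT states. If it is also continuous and covariant, it is the LS map (Thm. 11).

Sec. 2 recalls the framework. Sec. 3 constructs a marginal-preserving homeomorphism from partially transposed states onto states, and Sec. 4 turns it into a chain rule. Sec. 5 treats affine maps, and Sec. 6 discusses limitations. App. A contains an example and App. B the longer proofs.

## 2 Preliminaries

### 2.1 Notation and conventions

Systems $X,Y$ have finite dimensions $d_X,d_Y\ge2$, and $\nu:=d_X+d_Y$. We write $S(X)$ for states, $C(X,Y)$ for channels, $\mathcal I$ for the identity map and $W_X,W_Y$ for the marginals of $W$. Identity tensor factors are suppressed, and inverses are taken on supports.

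The partial transpose is $\mathcal T_X$. The condition $\mathcal T_X(W)\succeq0$ is basis independent and equivalent to $\mathcal T_Y(W)\succeq0$. The Jamiołkowski operator of $\mathcal E$ is
$$D^J(\mathcal E)=\sum_{i,j}|j\rangle\langle i|\otimes\mathcal E(|i\rangle\langle j|).$$
An operator $D$ represents a channel iff $\mathcal T_X(D)\succeq0$ and $\operatorname{tr}_YD=1$. Finally, $\Phi_d=\frac1d\sum_{i,j}|ii\rangle\langle jj|$ is the maximally entangled state.

### 2.2 The framework

**Definition 1** ([LBB26])**.** An *SOT map* assigns to $\mathcal E\in C(X,Y)$ and $\eta\in S(X)$ an operator $\mathcal E\odot\eta$ on $X\otimes Y$, subject to two conditions.

* (M) Its marginals are $\eta$ and $\mathcal E(\eta)$.
* (C) If $D^J(\mathcal E)$ and $\eta\otimes1$ are diagonal in a common product basis, then $\mathcal E\odot\eta=D^J(\mathcal E)\eta$.

A channel $\mathcal E$ is *admissible* if $\mathcal E\odot\eta$ is a state for every state $\eta$. A state $\rho$ is a *model with inference* if $\rho=\mathcal E\odot\rho_X$ for an admissible $\mathcal E$. *Generation* is the same notion with $X$ and $Y$ exchanged. A model class $\{\rho_\theta\}$ has either property if all its members do.

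In [LBB26] the map is formally defined on all CP maps and all operators. The extra arguments play no role for models, and on them we may use $D^J(\mathcal E)A$, which has the required marginals.

We call $\odot$ *affine* if $\mathcal E\mapsto\mathcal E\odot\eta$ preserves convex combinations; this is "process-linearity" in [PF23]. We call it *covariant* if
$$(\mathrm{Ad}_{U'}\circ\mathcal E\circ\mathrm{Ad}_U^{-1})\odot\mathrm{Ad}_U(\eta)=\mathrm{Ad}_{U\otimes U'}(\mathcal E\odot\eta)$$
whenever $U,U'$ are both unitary or both antiunitary. The LS map
$$\mathcal E\odot^{LS}\eta=\eta^{1/2}D^J(\mathcal E)\,\eta^{1/2}$$
is affine, covariant and jointly continuous. The result we improve is the following.

**Theorem 2** ([LBB26, Sec. 7])**.** *A model class has inference and generation with respect to $\odot^{LS}$ iff all its members are PPT.*

### 2.3 The range of the LS map

Let $S^\Gamma:=\mathcal T_X(S(X\otimes Y))$. The next lemma is essentially contained in [Lei06, LS13].

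**Lemma 3.** *The range of $\odot^{LS}$ is $S^\Gamma$. The marginals $\eta,\tau$ of any $W\in S^\Gamma$ are states, and $W$ is supported on $\operatorname{supp}\eta\otimes\operatorname{supp}\tau$. There are channels with*
$$\mathcal E\odot^{LS}\eta=W=\mathcal D\odot^{LS}\tau .$$
*They are unique on operators supported in $\operatorname{supp}\eta$ and $\operatorname{supp}\tau$ respectively, and there $\mathcal D$ is the Petz map* [Pet88]
$$\mathcal D(B)=\eta^{1/2}\mathcal E^\dagger(\tau^{-1/2}B\tau^{-1/2})\eta^{1/2}.\tag{1}$$
*If $W\succeq0$, one can take $D^J(\mathcal E)\succeq0$.*

*Proof.* See App. B.1. ∎

So LS provides a complete chain rule for $S^\Gamma$. We will deform $S^\Gamma$ onto the state space while keeping both marginals and all classical states fixed.

## 3 Deforming partially transposed states into states

### 3.1 Correlations and their gauges

Fix $\eta\in S(X)$ and $\tau\in S(Y)$, and put $\omega=\eta\otimes\tau$. Let $V$ be the real space of Hermitian operators supported on $\operatorname{supp}\omega$ whose two marginals vanish. For $x\in V$ define
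$$g(x)=\min\{a\ge0:a\omega+x\succeq0\},\qquad g^\Gamma(x)=\min\{a\ge0:\mathcal T_X(a\omega+x)\succeq0\}.$$
Both functions are finite and sublinear. They are positive for $x\neq0$, because $x$ is traceless. The states with marginals $(\eta,\tau)$ form the set $\omega+\{g\le1\}$, and the elements of $S^\Gamma$ with these marginals form $\omega+\{g^\Gamma\le1\}$.

The standard radial map $x\mapsto(g^\Gamma(x)/g(x))x$ is a bijection between these sets, but it is discontinuous in the marginals. For example, it sends the two-qubit operator $W_0=(1+2\Phi_2)/6$ to $\Phi_2$. On two qutrits it fixes $(1-\epsilon)W_0+\epsilon|22\rangle\langle22|$ for all $0<\epsilon<1$, since both gauges equal $1$ there. A level of arbitrarily small weight thus changes the whole output. To prevent this, we treat the eigenvalues of the marginals in decreasing order, in the spirit of Knothe's triangular rearrangement [Kno57].

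### 3.2 A flow that separates scales

For $0<s\le1$, let $\pi_s$ be the spectral projector of $\eta$ for $[s,1]$, and put $a^\eta_s=\operatorname{tr}(\pi_s\eta)$. Define
$$R^\eta_s(A)=\pi_sA\pi_s-\operatorname{tr}(\pi_sA)\,\pi_s\eta/a^\eta_s,$$
with $R_s^\eta=0$ if $\pi_s=0$. Do the same for $\tau$, and set
$$Q(s)=R^\eta_s\otimes R^\tau_s,\qquad q(s)=a^\eta_sa^\tau_s .$$
Let $\lambda_1>\dots>\lambda_m>0$ list the numbers that are non-zero eigenvalues of $\eta$ or of $\tau$, so $m\le\nu$. Write $Q_j=Q(\lambda_j)$, $q_j=q(\lambda_j)$ and $Q_0=0$.

**Lemma 4.**

1. *The maps $Q(s)$ preserve $V$, have norm at most $4$ for the trace norm, and satisfy $Q_iQ_j=Q_{\min(i,j)}$. For $s\le\lambda_m$ we have $q(s)=1$ and $Q(s)=\mathcal I$ on $V$.*
2. *For $x\in V$ we have $g(q(s)Q(s)x)\le g(x)$, and likewise for $g^\Gamma$.*
3. *We have $1-q(s)\le\nu s$, and $1-q_{j-1}\le\nu\lambda_j$ for $j\geq2$.*

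*Proof.* See App. B.2. ∎

The maps $E_j=Q_j-Q_{j-1}$ are therefore mutually annihilating idempotents that sum to the identity of $V$. On $V$ define
$$L=\mathcal I+\int_0^1\big(\mathcal I-q(s)Q(s)\big)s^{-3/2}\,ds .$$

**Lemma 5.**

1. *$L=\sum_jr_jE_j$, where*
$$r_j=2\lambda_j^{-1/2}-1+\int_0^{\lambda_j}(1-q(s))s^{-3/2}ds,\qquad \lambda_j^{-1/2}\le r_j\le(2+2\nu)\lambda_j^{-1/2}.\tag{2}$$
2. *For $t\ge0$ we have $g(e^{-tL}x)\le e^{-t}g(x)$, and likewise for $g^\Gamma$.*

*Proof.* See App. B.2. ∎

The flow contracts both convex sets, and acts fastest on levels of small weight. For $x\ne0$, the continuous function $t\mapsto g(e^{-tL}x)$ decreases strictly from $\infty$ to $0$. Define $N(x)=e^t$, where $t$ is the time at which it equals $1$, and put $N(0)=0$. Define $N^\Gamma$ from $g^\Gamma$ in the same way. Then
$$N(e^{tL}x)=e^tN(x),\qquad\{N\le1\}=\{g\le1\},\tag{3}$$
and likewise for $N^\Gamma$ and $g^\Gamma$.

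### 3.3 Matching level by level

Put $L_j=\sum_ir_{\min(i,j)}E_i$. A *matching sequence* for $x\in V$ is a sequence $y_0=x,y_1,\dots,y_m$ such that, for some real numbers $t_j$,
$$y_j=e^{t_jL_j}y_{j-1},\qquad N(Q_jy_j)=N^\Gamma(Q_jx)\qquad(1\le j\le m).\tag{4}$$

**Lemma 6.** *Every $x\in V$ has a matching sequence, given by*
$$t_j=\log\frac{N^\Gamma(Q_jx)}{N(Q_jy_{j-1})}\ \text{ if }Q_jx\ne0,\qquad t_j=0\ \text{ otherwise}.\tag{5}$$
*All matching sequences for $x$ have the same endpoint $h_{\eta,\tau}(x):=y_m$. The map $h_{\eta,\tau}$ is a bijection of $V$ that carries $\{g^\Gamma\le1\}$ onto $\{g\le1\}$.*

*Proof.* See App. B.2. ∎

The next estimate shows that a step belonging to a small eigenvalue barely moves the levels of large weight.

**Lemma 7.** *The times (5) satisfy $|t_j|\le C\lambda_j^{1/2}\log(e/\lambda_j)$, where $C$ depends only on $d_X$ and $d_Y$.*

*Proof.* See App. B.2. ∎

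For $W\in S^\Gamma$ with marginals $\eta,\tau$, define
$$\Psi(W)=\eta\otimes\tau+h_{\eta,\tau}(W-\eta\otimes\tau).$$

**Proposition 8.** *The map $\Psi:S^\Gamma\to S(X\otimes Y)$ is a homeomorphism that preserves both marginals. It commutes with the exchange of $X$ and $Y$, and with $\mathrm{Ad}_{U\otimes U'}$ for $U,U'$ both unitary or both antiunitary. It fixes every $W$ that is invariant under $\mathcal T_X$ or $\mathcal T_Y$ in some basis.*

*Proof.* See App. B.2. ∎

## 4 The chain rule: all states are models

In both directions, $X\to Y$ and $Y\to X$, define
$$\mathcal E\odot^{CR}\eta:=\Psi(\mathcal E\odot^{LS}\eta).$$

**Theorem 9** (Quantum chain rule)**.** *The map $\odot^{CR}$ is a jointly continuous, covariant SOT map with the following properties.*

1. *Every channel is admissible.*
2. *For every $\rho\in S(X\otimes Y)$ there are channels $\mathcal E\in C(X,Y)$ and $\mathcal D\in C(Y,X)$ with*
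$$\mathcal E\odot^{CR}\rho_X=\rho=\mathcal D\odot^{CR}\rho_Y .$$
*Hence every model class has inference and generation.*
3. *These channels are unique on the supports of $\rho_X$ and $\rho_Y$, and are related by the Petz formula (1).*
4. *The channel $\mathcal E$ depends continuously on $\rho$ on the set where $\rho_X$ has full rank, and likewise for $\mathcal D$ and $\rho_Y$.*
5. *If the outputs of a channel $\mathcal E$ are diagonal in a fixed basis, then $\mathcal E\odot^{CR}\eta=\mathcal E\odot^{LS}\eta$ for all $\eta$.*

*Proof.* By Prop. 8, condition (M), continuity and covariance pass from $\odot^{LS}$ to $\odot^{CR}$. In the situations of (C) and item 5, the operator $\mathcal E\odot^{LS}\eta$ is invariant under $\mathcal T_Y$ in the given basis, so $\Psi$ fixes it. Item 1 holds because $\Psi$ takes values in states.

Items 2 and 3 follow from Lem. 3 applied to $W=\Psi^{-1}(\rho)$, whose marginals are $\rho_X$ and $\rho_Y$. For full-rank $\rho_X$ we have $D^J(\mathcal E)=\rho_X^{-1/2}\Psi^{-1}(\rho)\rho_X^{-1/2}$, which gives item 4. ∎

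As an example, take $\rho=\Phi_d$, which none of the SOT maps studied in [LBB26] can factorise. Here $m=1$, so $h$ is the radial map. For $y=\Phi_d-1/d^2$ we have $g(y)=1$ and $g^\Gamma(y)=d+1$. Thus $\Psi^{-1}(\Phi_d)=1/d^2+y/(d+1)$, and the inference channel is the approximate transposition
$$\mathcal E(A)=\frac{\operatorname{tr}(A)1+A^T}{d+1}.$$

Thm. 9 also applies to any continuous family of Gibbs states on visible and latent units. Such a family has unique inference and generation channels, and they vary continuously with its parameters.

## 5 Affine maps and the PPT boundary

We now identify the property of LS that produces the PPT condition. The next lemma assumes neither continuity nor covariance. A *separable channel* will mean one whose Jamiołkowski operator is positive and separable.

**Lemma 10.** *Let $\odot$ be an affine SOT map.*

1. *We have $\mathcal E\odot(1/d_X)=D^J(\mathcal E)/d_X$. In particular, admissible channels have $D^J(\mathcal E)\succeq0$.*
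2. *Suppose all separable channels are admissible, and let $\eta=\sum_kp_k|k\rangle\langle k|$ be an eigendecomposition of a state. Then there is a hermiticity-preserving linear map $J_\eta$ on the operators on $\operatorname{supp}\eta$, fixing each $|k\rangle\langle k|$ with $p_k>0$, such that*
$$\mathcal E\odot\eta=(J_\eta\otimes\mathcal I)(\mathcal E\odot^{LS}\eta)\quad\text{for all channels }\mathcal E.\tag{6}$$

*Proof.* See App. B.3. ∎

A *diagonal symmetry* of $\eta$ is a map $A\mapsto UAU^\dagger$ or $A\mapsto UA^TU^\dagger$ on the operators on $\operatorname{supp}\eta$. Here the transposition refers to an eigenbasis of $\eta$, and $U$ is a unitary diagonal in that basis.

We use a theorem of Schneider [Sch65]: a linear map on Hermitian matrices that sends the positive semidefinite cone onto itself is $A\mapsto UAU^\dagger$ or $A\mapsto UA^TU^\dagger$ with $U$ invertible. A similar step through cone automorphisms occurs, under different axioms, in [OU26].

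**Theorem 11.** *For an affine SOT map the following are equivalent.*

1. *Every separable state is a model with inference.*
2. *For every $\eta$, Eq. (6) holds with a diagonal symmetry $J_\eta$ of $\eta$.*
3. *The models with inference are exactly the PPT states.*

*The only continuous, covariant, affine SOT map with these properties is $\odot^{LS}$. The same statements hold for generation.*

*Proof.* (1)⇒(2). Let $\mathcal E$ be a separable channel. The state $D^J(\mathcal E)/d_X$ is a model, and by Lem. 10(1) its inference channel is $\mathcal E$. So $\mathcal E$ is admissible, and Lem. 10(2) applies.

For $0\preceq A\preceq1$ put $D_A=A\otimes|0\rangle\langle0|+(1-A)\otimes|1\rangle\langle1|$. This represents a separable channel, so (6) gives $J_\eta(\eta^{1/2}A\eta^{1/2})\succeq0$. Hence $J_\eta$ is positive.

The separable state $\eta^{1/2}D_A\eta^{1/2}$ has marginal $\eta$. By hypothesis and Lem. 10(1), it equals $(J_\eta\otimes\mathcal I)(\eta^{1/2}D'\eta^{1/2})$ for some $D'\succeq0$. Taking the $|0\rangle\langle0|$ block on $Y$ shows that $\eta^{1/2}A\eta^{1/2}$ is the image of a positive operator. So $J_\eta$ maps the positive cone onto itself, and Schneider's theorem applies. Since $J_\eta$ fixes each $|k\rangle\langle k|$, the matrix $U$ is diagonal and unitary.

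(2)⇒(3). The map $J_\eta\otimes\mathcal I$ permutes the PPT states with $X$-marginal $\eta$. If $D^J(\mathcal E)\succeq0$, then $\mathcal E\odot^{LS}\eta$ is a PPT state for every $\eta$, and hence so is $\mathcal E\odot\eta$. With Lem. 10(1), this shows that the admissible channels are exactly those with $D^J(\mathcal E)\succeq0$, and that all models are PPT. Conversely, for a PPT state $\rho$, apply the last sentence of Lem. 3 to $(J_{\rho_X}^{-1}\otimes\mathcal I)(\rho)$.

(3)⇒(1) holds because separable states are PPT.

Now assume covariance and continuity. Covariance makes $J_\eta$ commute with complex conjugation in the eigenbasis of $\eta$. If $J_\eta=\mathrm{Ad}_U$, the ratios of the diagonal entries of $U$ are therefore $\pm1$, so $J_\eta^2=\mathcal I$. A diagonal symmetry of the transposed type always squares to $\mathcal I$. On the connected set of full-rank states, $J_\eta$ is thus a continuous family of linear involutions, so its integer trace is constant. It equals $\mathcal I$ at $\eta=1/d_X$, and hence at all full-rank states. Continuity gives $\odot=\odot^{LS}$ on all states. ∎

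The hypothesis on separable states matters: App. A gives a continuous, covariant, affine SOT map with a non-PPT model. By Thm. 11, any such map loses some separable model.

Besides affinity, LS also satisfies
$$(\mathcal E\otimes\mathcal E')\odot(\eta\otimes\eta')=(\mathcal E\odot\eta)\otimes(\mathcal E'\odot\eta').\tag{7}$$
This too is incompatible with the properties in Thm. 9.

**Proposition 12.** *Suppose a covariant SOT map is given for each pair of systems, and each $\Phi_d$ equals $\mathcal E_d\odot(1/d)$ for exactly one channel $\mathcal E_d$. Then (7) fails.*

*Proof.* By uniqueness and covariance, $D^J(\mathcal E_d)$ commutes with all $U\otimes\bar U$, so it equals $a_d1+b_d\Phi_d$. As $\Phi_4=\Phi_2\otimes\Phi_2$, Eq. (7) would give $\mathcal E_4=\mathcal E_2\otimes\mathcal E_2$. Comparing cross terms gives $a_2b_2=0$. If $b_2=0$, then (C) makes $\mathcal E_2\odot(1/2)$ maximally mixed. If $a_2=0$, then $\mathcal E_2$ is the transposition, which is not a channel. ∎

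## 6 Discussion

The framework of [LBB26] places no restriction on visible–latent entanglement, even if the SOT map must be continuous, covariant and have unique factorisations. Among maps that accommodate all separable models, affinity in the channel forces the PPT boundary. Together with continuity and covariance, it singles out LS.

Thm. 9 uses the classical limit (C) of [LBB26]. The stronger axiom of [PF23] demands $\mathcal E\odot\eta=D^J(\mathcal E)\eta$ whenever the two factors commute. Under that axiom $\Phi_d$ has no factorisation, so no universal chain rule can satisfy it.

We do not claim that $\odot^{CR}$ is unique, differentiable, or efficient for many-qubit systems. Evaluating it takes at most $2\nu$ one-dimensional root searches for monotone eigenvalue functions of explicit matrices. Finding a universal chain rule whose training gradients can be estimated from copies of the data remains open.

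## References

[AKMS05] M. Asorey, A. Kossakowski, G. Marmo, E. C. G. Sudarshan. Relations between quantum maps and quantum states. arXiv:quant-ph/0602228.

[FL25] J. Fullwood, J. Li. Partial transpose as a space-time swap. arXiv:2508.12256.

[HHP+17] D. Horsman, C. Heunen, M. F. Pusey, J. Barrett, R. W. Spekkens. Can a quantum state over time resemble a quantum state at a single time? arXiv:1607.03637.

[JV14] P. Johnson, L. Viola. On state vs. channel quantum extension problems: exact results for U⊗U⊗U symmetry. arXiv:1405.1062.

[Kno57] H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.* 4, 39–52 (1957).

[LBB26] R. Lorenz, E. Brunner, M. Benedetti. Towards unsupervised representation learning for quantum data: quantum models with inference and generation. arXiv:2609.00372.

[Lei06] M. S. Leifer. Quantum dynamics as an analog of conditional probability. *Phys. Rev. A* 74, 042310 (2006).

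[LF24] S. H. Lie, J. Fullwood. Multipartite quantum states over time from two fundamental assumptions. arXiv:2410.22630.

[LN24] S. H. Lie, N. H. Y. Ng. Quantum state over time is unique. *Phys. Rev. Research* 6, 033144 (2024).

[LS13] M. S. Leifer, R. W. Spekkens. Towards a formulation of quantum theory as a causally neutral theory of Bayesian inference. *Phys. Rev. A* 88, 052130 (2013).

[OU26] K. Ono, S. Umekawa. Bayesian retrodiction singles out quantum theory. arXiv:2612.22818.

[Ohy83] M. Ohya. On compound state and mutual information in quantum information theory. *IEEE Trans. Inf. Theory* 29, 770–774 (1983).

[Pet88] D. Petz. Sufficiency of channels over von Neumann algebras. *Quart. J. Math.* 39, 97–108 (1988).

[PF23] A. J. Parzygnat, J. Fullwood. From time-reversal symmetry to quantum Bayes' rules. arXiv:2212.08088.

[Sch65] H. Schneider. Positive operators and an inertia theorem. *Numer. Math.* 7, 11–17 (1965).

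[SLB26] J. Surace, C. Li, F. Buscemi. Inevitability of the Petz transpose map. arXiv:2610.40158.

[SP25] M. Song, A. J. Parzygnat. Bipartite quantum states admitting a causal explanation. arXiv:2507.14278.

[TBP26] K. Tolotti, R. Blank-Matthews, A. J. Parzygnat. Causal confusion in quantum systems: distinguishing direct cause and common cause. arXiv:2610.10004.

## A Complementary material: an affine map with a non-PPT model

Let $X,Y$ be qubits and fix a small $\epsilon>0$. For $\eta$ with eigenvalues $p_0,p_1$, let $J_\eta$ multiply the off-diagonal entries in an eigenbasis of $\eta$ by
$$c(\eta)=\min\{2,\,1+|p_0-p_1|/\epsilon\}.$$
Define $\odot$ by (6) in both directions. Each $J_\eta$ preserves traces and fixes all operators commuting with $\eta$, and $J_\eta\to\mathcal I$ as $\eta\to1/2$. So $\odot$ is a continuous, covariant, affine SOT map.

With Pauli matrices $\sigma_k$, consider
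$$\rho=\tfrac14\Big(1-\tfrac12\sigma_1\otimes\sigma_1-\tfrac12\sigma_2\otimes\sigma_2-\tfrac14\sigma_3\otimes\sigma_3+\epsilon(\sigma_3\otimes1+1\otimes\sigma_3)\Big).$$
At $\epsilon=0$, the smallest eigenvalues of $\rho$ and $\mathcal T_X(\rho)$ are $1/16$ and $-1/16$. So $\rho$ is a non-PPT state for small $\epsilon$.

Since $c(\rho_X)=2$, the operator $D_\epsilon=\rho_X^{-1/2}(J_{\rho_X}^{-1}\otimes\mathcal I)(\rho)\rho_X^{-1/2}$ tends, as $\epsilon\to0$, to
$$D_0=\tfrac12\Big(1-\tfrac14\sum_k\sigma_k\otimes\sigma_k\Big).$$
We have $\operatorname{tr}_YD_\epsilon=1$ and $\mathcal T_X(D_0)\succeq1/8$, so $D_\epsilon$ represents a channel for small $\epsilon$.

The operator $D_0$ commutes with all $U\otimes U$. Hence, for every $\eta$, the eigenvalues of $(J_\eta\otimes\mathcal I)(D_0)$ are $\frac38,\frac38,\frac58\pm\frac{c(\eta)}4$, all at least $1/8$. The maps $J_\eta$ are bounded uniformly in $\eta$ and $\epsilon$, so the channel is admissible for small $\epsilon$. Thus $\rho$ has inference, and by symmetry generation.

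## B Proofs

### B.1 Proofs for Sec. 2

*Proof of Lem. 3.* With $\mathcal T_X$ taken in an eigenbasis of $\eta$, we have
$$\mathcal T_X(\eta^{1/2}D\eta^{1/2})=\eta^{1/2}\mathcal T_X(D)\eta^{1/2}.$$
So $\odot^{LS}$ takes values in $S^\Gamma$.

Conversely, let $W\in S^\Gamma$, and take $\mathcal T_X$ in an eigenbasis of $\eta=W_X$. The state $\mathcal T_X(W)$ has marginals $\eta,\tau$, so it is supported on $\operatorname{supp}\eta\otimes\operatorname{supp}\tau$. The same then holds for $W$. If $\pi$ projects onto $\operatorname{supp}\eta$, then
$$D=\eta^{-1/2}W\eta^{-1/2}+(1-\pi)\otimes1/d_Y$$
represents a channel $\mathcal E$ with $\mathcal E\odot^{LS}\eta=W$. It is positive if $W$ is. The equation $\mathcal E\odot^{LS}\eta=W$ determines $\pi D^J(\mathcal E)\pi$, which is the claimed uniqueness.

The other direction is symmetric. For $B$ supported in $\operatorname{supp}\tau$ it gives $\mathcal D(B)=\operatorname{tr}_Y(W\tau^{-1/2}B\tau^{-1/2})$. This is (1), because $\mathcal E^\dagger(B')=\operatorname{tr}_Y(D^J(\mathcal E)B')$. ∎

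### B.2 Proofs for Sec. 3

*Proof of Lem. 4.* (1) The map $R^\eta_s$ preserves hermiticity and has norm at most $2$. It projects onto the traceless operators supported on $\pi_s$. For $s\le s'$ this gives $R^\eta_sR^\eta_{s'}=R^\eta_{s'}$. Also $R^\eta_{s'}(\pi_s\eta)=0$, which gives $R^\eta_{s'}R^\eta_s=R^\eta_{s'}$. The space $V$ is the tensor product of the spaces of traceless Hermitian operators on the two supports, so the claims follow.

(2) Write $\pi=\pi_s$, $\pi^\perp=1-\pi$ and $a=a_s^\eta$. The map
$$A\mapsto aR^\eta_s(A)+\operatorname{tr}(A)\eta=a\,\pi A\pi+\operatorname{tr}(\pi^\perp A)\,\pi\eta+\operatorname{tr}(A)\,\pi^\perp\eta$$
is completely positive and fixes $\eta$. Tensor it with its analogue for $\tau$. Since the marginals of $x$ vanish, the product sends $b\omega+x$ to $b\omega+q(s)Q(s)x$ for every $b$. This proves the claim for $g$. With $\mathcal T_X$ in an eigenbasis of $\eta$, we have $g^\Gamma=g\circ\mathcal T_X$, and $\mathcal T_X$ commutes with $Q(s)$. This proves it for $g^\Gamma$.

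(3) We have $1-q(s)\le(1-a^\eta_s)+(1-a^\tau_s)$. The right side is the sum of the eigenvalues of $\eta$ and $\tau$ below $s$. For $s=\lambda_{j-1}$, each of them is at most $\lambda_j$. ∎

*Proof of Lem. 5.* (1) The product $Q(s)E_j$ equals $E_j$ for $s\le\lambda_j$ and vanishes otherwise. Integration gives the formula for $r_j$. The bounds follow from $\lambda_j\le1$ and Lem. 4(3).

(2) The integrand defining $L$ vanishes for $s\le\lambda_m$. Thus $L=(1+\kappa)\mathcal I-M$, where
$$\kappa=\int_{\lambda_m}^1s^{-3/2}ds,\qquad M=\int_{\lambda_m}^1q(s)Q(s)s^{-3/2}ds .$$
Sublinearity and Lem. 4(2) give $g(Mx)\le\kappa g(x)$. The exponential series then gives $g(e^{tM}x)\le e^{t\kappa}g(x)$ for $t\ge0$. The same argument applies to $g^\Gamma$. ∎

*Proof of Lem. 6.* All of $Q_j,L_k,L$ commute, and $Q_jL_k=Q_jL$ for $k\ge j$. By (3),
$$N(Q_je^{tL_k}y)=e^tN(Q_jy)\qquad(k\ge j),\tag{8}$$
and likewise for $N^\Gamma$. Moreover, $Q_jy_{j-1}=0$ iff $Q_jx=0$. Hence (4) forces the value (5) when $Q_jx\ne0$, and leaves $t_j$ free otherwise.

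The free choices do not affect the endpoint. This is clear for $x=0$. Otherwise let $i$ be the least index with $Q_ix\ne0$. For $j\le i$ we have $L_jx=r_jx$, so $y_i=cx$ with $c>0$. Since $N(cQ_ix)=c^{1/r_i}N(Q_ix)$, condition (4) determines $c$. All later times are forced.

Now use the times (5). We show by induction that $x\mapsto y_j(x)$ is a bijection commuting with $e^{tL_k}$ for all $k\ge j$. This holds for the identity map $y_0$. If it holds for $y_{j-1}$, then (5) and (8) give $t_j(e^{tL_k}x)=t_j(x)$ for $k\ge j$. So $x\mapsto e^{t_j(x)L_j}x$ commutes with these flows and has inverse $x\mapsto e^{-t_j(x)L_j}x$. The identity
$$y_j(x)=y_{j-1}\big(e^{t_j(x)L_j}x\big)$$
completes the induction.

Finally, $Q_m=\mathcal I$ on $V$, so $N\circ h_{\eta,\tau}=N^\Gamma$. The last claim follows from (3). ∎

*Proof of Lem. 7.* Put $\ell_j=\log(e/\lambda_j)\ge1$. We prove $|t_j|r_j\le C\ell_j$ by induction on $j$, which suffices by (2). Constants $C\geq1$ depend only on the dimensions and may grow during the at most $\nu$ steps.

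We may assume $Q_jx\ne0$. Put $u=Q_jx$ and $v=Q_jy_{j-1}$. Then
$$t_j=\log\frac{N^\Gamma(u)}{N(v)},\qquad N(Q_{j-1}v)=N^\Gamma(Q_{j-1}u),\qquad E_jv=e^\beta E_ju,\tag{9}$$
where $\beta=\sum_{i<j}t_ir_i$. By induction, $|\beta|\le C\ell_j$. Applying the same $e^{tL}$ to $u$ and $v$ preserves (9), so we normalise to $N^\Gamma(u)=1$. We bound the two parts of $v=Q_{j-1}v+E_jv$ separately.

*The new level.* Since $\omega+u\in S^\Gamma$, the Hilbert–Schmidt norm satisfies $\|u\|_2\le2$. Any $w\in Q_jV$ is supported on a spectral subspace on which $\omega\succeq\lambda_j^2$. The same holds for its partial transpose in an eigenbasis of $\eta$. So $g(w)$ and $g^\Gamma(w)$ are at most $\lambda_j^{-2}\|w\|_2$. Therefore
$$g(E_jv)\le Ce^\beta\lambda_j^{-2}\le e^{C_1\ell_j}$$
for a dimensional constant $C_1\geq1$.

*The earlier levels.* Put $\delta=\nu^3\lambda_j$. If $Q_{j-1}\ne0$, both of its spectral projectors are non-zero, so $q_{j-1}\ge\nu^{-2}$. Lem. 4 then gives
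$$g^\Gamma(Q_{j-1}u)\le1/q_{j-1}\le e^\delta .$$
By Lem. 5(2) and (9), $N(Q_{j-1}v)=N^\Gamma(Q_{j-1}u)\le e^\delta$. This last bound is trivial if $Q_{j-1}=0$.

Combining the bounds, for $t\ge\delta$ we obtain
$$g(e^{-tL}v)\le e^{-(t-\delta)}+e^{-tr_j+C_1\ell_j}.$$
Choose $t=\delta+(C_1\ell_j+\log(2r_j))/r_j$. The first term is at most $e^{-1/r_j}\le1-1/(2r_j)$, since $r_j\ge1$. The second is at most $1/(2r_j)$. Thus $N(v)\le e^t$, and (2) gives $-t_jr_j\le tr_j\le C\ell_j$.

The relations (9) are symmetric under exchanging $(u,g^\Gamma,N^\Gamma)$ with $(v,g,N)$ and reversing the signs of $t_j$ and $\beta$. Normalising instead to $N(v)=1$, so that $\omega+v$ is a state, the same argument gives $t_jr_j\le C\ell_j$. ∎

*Proof of Prop. 8.* By Lem. 6, $\Psi$ is a bijection that preserves both marginals. The positive cone and the cone $\{W:\mathcal T_X(W)\succeq0\}$ are invariant under the listed symmetries. The construction uses only these cones and spectral data of the marginals, so it commutes with the symmetries.

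Suppose $\mathcal T_X(W)=W$ in some basis. Then $\eta^T=\eta$, so $\mathcal T_X$ fixes $\omega$ and $x=W-\omega$. It also commutes with all $Q(s)$, and $N^\Gamma=N\circ\mathcal T_X$. Hence $N^\Gamma(Q_jx)=N(Q_jx)$ for all $j$. The constant sequence is therefore matching, and $\Psi(W)=W$. The case of $\mathcal T_Y$ is symmetric.

Since $S^\Gamma$ is compact, it remains to prove continuity. Let $W^n\to W$. By compactness of the state space, it suffices to assume $\Psi(W^n)\to\rho$ and show $\rho=\Psi(W)$. Objects with superscript $n$ belong to $W^n$, and those without belong to $W$. The state $\rho$ has marginals $\eta,\tau$, so $\rho-\omega\in V$.

*Step 1: limits of the spectral data.* Pass to a subsequence along which $m^n=k$ is constant, $\lambda^n_j\to\mu_j$ and $t^n_j\to t_j^*$. This is possible by Lem. 7, which also gives
$$t_j^*=0\quad\text{whenever }\mu_j=0.\tag{10}$$
By continuity of eigenvalues, the non-zero $\mu_j$ take exactly the values $\lambda_1,\dots,\lambda_m$. Define $0=j_0<j_1<\dots<j_m\le k$ by requiring $\mu_j=\lambda_a$ exactly for $j_{a-1}<j\le j_a$.

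If $s>0$ is not an eigenvalue of $\eta$ or $\tau$, the spectral projectors at threshold $s$ converge. So $q^n(s)\to q(s)$ and $Q^n(s)\to Q(s)$. Taking $s$ just below $\lambda_a$ gives $Q^n_{j_a}\to Q_a$. Dominated convergence in (2), using Lem. 4(3), gives $r^n_j\to r_a$ for $j_{a-1}<j\le j_a$.

Put $\Pi^n=Q^n_{j_m}$. Then $\Pi^n\to Q_m$, a projection onto $V$. The $Q^n_i$ are uniformly bounded, so summing over each block of indices gives
$$L^n_j\Pi^n=\sum_{i\le j_m}r^n_{\min(i,j)}E^n_i\ \longrightarrow\ L_aQ_m .\tag{11}$$
Here $a$ is the block containing $j$, and $a=m$ if $j>j_m$. In particular, $L^n\Pi^n\to LQ_m$.

*Step 2: limits of the gauges.* Let $w^n=\Pi^nw^n$ converge to $w\in V$. Then $g^n(w^n)$ is the larger of $0$ and the top eigenvalue of
$$-(\omega^n)^{-1/2}w^n(\omega^n)^{-1/2}.$$
The operator $w^n$ is supported on a product of convergent spectral projectors, on which $\omega^n$ is bounded below uniformly in $n$. Hence $g^n(w^n)\to g(w)$. Applying the same argument to partial transposes in a fixed basis handles $g^\Gamma$.

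By (11), we also have $g^n(e^{-tL^n}w^n)\to g(e^{-tL}w)$ for every $t$. These functions of $t$ are non-increasing. Their limit either decreases strictly through $1$ or vanishes identically. In both cases $N^n(w^n)\to N(w)$. The same holds for $N^\Gamma$.

*Step 3: limits of the matching sequences.* We have $\Pi^ny_0^n\to x=W-\omega$, and
$$\Pi^ny^n_j=\exp(t^n_jL^n_j\Pi^n)\,\Pi^ny^n_{j-1}.$$
By (11), the limits $z_a=\lim_n\Pi^ny^n_{j_a}$ exist and satisfy
$$z_0=x,\qquad z_a=e^{s_aL_a}z_{a-1},\qquad s_a=\sum_{j_{a-1}<j\le j_a}t^*_j .$$
Step 2, applied to (4) at index $j_a$, gives $N(Q_az_a)=N^\Gamma(Q_ax)$. So $(z_a)$ is a matching sequence for $x$, and $z_m=\Psi(W)-\omega$ by Lem. 6.

By (10) and (11), the steps with $j>j_m$ do not change the limit, so $\Pi^ny^n_k\to z_m$. On the other hand, $y^n_k=\Psi(W^n)-\omega^n$, so
$$\Pi^ny^n_k\to Q_m(\rho-\omega)=\rho-\omega .$$
Therefore $\rho=\Psi(W)$. ∎

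### B.3 Proofs for Sec. 5

*Proof of Lem. 10.* The Jamiołkowski operators of channels form a convex subset of the affine space $\{D=D^\dagger:\operatorname{tr}_YD=1\}$, with $1/d_Y$ in its interior. So $D^J(\mathcal E)\mapsto\mathcal E\odot\eta$ extends uniquely to an affine map $F_\eta$ on that space. Let $G_\eta$ be its linear part. The domain of $G_\eta$ is spanned by the products $A\otimes B$ with $A,B$ Hermitian and $\operatorname{tr}B=0$. Below, $B$ always denotes such a traceless operator. By (M), $\operatorname{tr}_Y\circ\,G_\eta=0$.

Let $|u\rangle$ be a unit eigenvector of $\eta$ with eigenvalue $p$. Applying (C) to $1/d_Y+\epsilon|u\rangle\langle u|\otimes B$ for small $\epsilon$ gives
$$F_\eta(1/d_Y)=\eta\otimes1/d_Y,\qquad G_\eta(|u\rangle\langle u|\otimes B)=p\,|u\rangle\langle u|\otimes B.\tag{12}$$
For $\eta=1/d_X$ every unit vector qualifies, which proves (1).

For (2), note that $1/d_Y+\epsilon A\otimes B$ is separable for small $\epsilon$. Its image is a state with marginal $\eta$. Hence all values of $G_\eta$ are Hermitian and supported on $\operatorname{supp}\eta\otimes Y$.

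*Step 1: a tangency condition.* Fix $i\ne j$ and $A=z|i\rangle\langle j|+\bar z|j\rangle\langle i|$. Write
$$f_{kl}(B)=\langle k|G_\eta(A\otimes B)|l\rangle,$$
a traceless operator on $Y$. Choose any rank-one projectors $P_1,\dots,P_{d_X}$ on $Y$. With $U_t=\exp\big(t(\bar z|j\rangle\langle i|-z|i\rangle\langle j|)\big)$, put
$$D_t=\sum_kU_t|k\rangle\langle k|U_t^\dagger\otimes P_k .$$
Each $D_t$ represents a separable channel, so $F_\eta(D_t)\succeq0$ for all real $t$. The derivative of $D_t$ at $0$ is $A\otimes(P_i-P_j)$. By (12), $F_\eta(D_0)=\sum_kp_k|k\rangle\langle k|\otimes P_k$.

Compress $F_\eta(D_t)$ by the projector $\sum_k|k\rangle\langle k|\otimes P_k^\perp$. The result is positive for all $t$ and zero at $t=0$, so its derivative there vanishes:
$$P_k^\perp f_{kl}(P_i-P_j)P_l^\perp=0\qquad\text{for all }k,l.\tag{13}$$

*Step 2: the blocks with $\{k,l\}\ne\{i,j\}$.* One of $i,j$ lies outside $\{k,l\}$. As its projector varies, the differences $P_i-P_j$ span the traceless Hermitian operators. Hence $P_k^\perp f_{kl}(B)P_l^\perp=0$ for all $B$ and all choices of the projectors. Taking $P_k=P_l$ gives $\langle\phi|f_{kl}(B)|\phi\rangle=0$ for every $\phi$. So $f_{kl}=0$.

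*Step 3: the block $f=f_{ij}$.* Extend $f$ complex-linearly. Fix a unit vector $\phi$ and a rank-one projector $P$ with $P\phi=0$. For operators $R$ on $Y$, define the row vector
$$\alpha(R)=\langle\phi|\,f\big(R-\operatorname{tr}(R)P\big).$$
By (13), $\alpha(|\chi\rangle\langle\chi|)$ is a multiple of $\langle\chi|$ for every $\chi$. Its components $\alpha_a$ are polynomials of bidegree $(1,1)$ in $(\chi,\bar\chi)$, and they satisfy $\alpha_a\bar\chi_b=\alpha_b\bar\chi_a$ identically. Since $d_Y\ge2$, it follows that $\alpha_a=\langle w|\chi\rangle\bar\chi_a$ for a vector $w$ independent of $a$.

Thus $\langle\phi|f(B)=\langle w|B$ for all traceless $B$. Letting $\phi$ run through a basis gives $f(B)=MB$ for a fixed matrix $M$. As $\operatorname{tr}(MB)=0$ for all traceless $B$, the matrix $M$ is a scalar $c$. By hermiticity,
$$G_\eta(A\otimes B)=\big(c|i\rangle\langle j|+\bar c|j\rangle\langle i|\big)\otimes B .$$

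*Step 4: conclusion.* Together with (12), this shows that $F_\eta=\Theta\otimes\mathcal I$ for a hermiticity-preserving linear map $\Theta$. It sends $|k\rangle\langle k|$ to $p_k|k\rangle\langle k|$ and preserves each space $\operatorname{span}\{|i\rangle\langle j|,|j\rangle\langle i|\}$. By the support property, it vanishes on that space when $p_ip_j=0$.

For $A$ supported in $\operatorname{supp}\eta$, define $J_\eta(A)=\Theta(\eta^{-1/2}A\eta^{-1/2})$. Then $J_\eta$ fixes each $|k\rangle\langle k|$ with $p_k>0$, and $\Theta(A)=J_\eta(\eta^{1/2}A\eta^{1/2})$ for every operator $A$ on $X$. This is (6). ∎
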